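# Ordinal Potentials and Improvement Cycles in the Capacity Offload Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacity offload game (COG), each wireless service provider divides its power between a private band and a shared band. Zhang, Zhang and Ling proved that best-response dynamics converge under weak interference, and left open whether the COG is an ordinal potential game. We study this question for positive channel gains. For four or more players under their weak-interference condition, we answer it completely: two explicit families have an ordinal potential, and every other game has cycles of strict unilateral improvements arbitrarily close to its Nash equilibrium. More generally, consider three or more players with an interior equilibrium, an interaction matrix with positive principal minors, and at least two pairs whose coupling avoids four resonant values. Exactly four families then have an ordinal potential near the equilibrium. Two are sporadic: for identical players, they occur when a private band is half as wide as the shared band and the cross gain is $3/4$ or $2$ times the direct gain. For two players, almost every weak-interference game has improvement cycles arbitrarily close to its equilibrium.

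## I. Introduction

Wireless service providers (WSPs) can relieve their licensed bands by moving traffic to unlicensed spectrum, where they interfere with one another. Zhang, Zhang and Ling [1] modeled this interaction as the capacity offload game (COG). Under a weak-interference condition, they showed that the Nash equilibrium (NE) is unique and that simultaneous and alternating best responses converge to it.

A WSP that adjusts its power by trial and error need not find a best response. It may keep any change that raises its rate. Can such changes lead the network around a cycle? The usual way to exclude this is an ordinal potential, a single function that increases exactly when the moving player gains [2]. A footnote in [1, Sec. IV-C] observes that exact potentials exist only for special parameters, and leaves the ordinal question open. An ordinal potential need not be smooth or even continuous, so the cross-derivative test for exact potentials does not apply.

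The closest earlier works are as follows. Logarithmic potentials are known for Cournot games [2] and for power allocation with a common receiver [3]. Bayer, Kozics and Szőke [4] studied network games with clipped linear best responses. They characterized quadratic best-response potentials, and proved convergence of updates that approach the best response without overshooting when a spectral radius is below one. Ewerhart [5] derived necessary conditions for ordinal potentials from second derivatives at an equilibrium. In the COG these give an identity on triples of gains, which holds for every reciprocal channel and is vacuous for two players. Sufficient conditions for ordinal potentials appear in [6], and potentials for transformed payoffs in pricing games are studied in [7].

We show that the identity on triples is far from sufficient, and we find the missing conditions. All gains are assumed positive. For $K\ge4$ players under weak interference, a COG has either a quadratic or a logarithmic ordinal potential, or else it has improvement cycles in every neighborhood of its NE. The classification extends to $K\ge3$ and to stronger interference, under the regularity and nonresonance assumptions of Theorem 3. Exactly two more families then appear, with potentials built from square roots and from cubes. For two players under weak interference, we prove that cycles exist for almost all parameters. Thus the convergence theorems of [1] cannot be extended from best responses to arbitrary improvements, however small the interference bound is made.

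Section II sets up the model. Section III constructs the potentials. Section IV proves the nonexistence results, first for two players and then for $K$ players. Section V gives numerical examples, and Section VI concludes.

## II. Model and Game-theoretic Considerations

### A. System model

WSP $k\in\{1,\dots,K\}$ puts a fraction $x_k\in[0,1]$ of its power $P_k$ on its private band. Its rate is [1]
$$
u_k=\alpha\log_2\Big(1+\frac{(1-x_k)P_kc_{k,k}}{n_0\alpha+\sum_{j\ne k}(1-x_j)P_jc_{j,k}}\Big)+\beta_k\log_2\Big(1+\frac{x_kP_kc_{k,k}}{n_0\beta_k}\Big).
$$
Here $\alpha$ and $\beta_k$ are the relative widths of the shared and private bands, $n_0$ is the noise density, and $c_{j,k}$ is the gain from transmitter $j$ to receiver $k$. All parameters are positive. Put $\rho_k=\beta_k/\alpha$, and call player $k$ *balanced* if $\rho_k=1$.

We use $q_k=n_0\beta_k+x_kP_kc_{k,k}$ as the strategy of player $k$. Its largest value is $\bar q_k=n_0\beta_k+P_kc_{k,k}$. Define
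$$
m_k=n_0\alpha+\sum_j\frac{c_{j,k}}{c_{j,j}}\bar q_j,\qquad A_k=m_k-\sum_j\frac{c_{j,k}}{c_{j,j}}q_j>0,
$$
$$
R_k=\frac{\rho_k}{1+\rho_k}(q_k+A_k),\qquad \ell_k=q_k-R_k .
$$
The unconstrained best response $R_k$ does not depend on $q_k$. Player $k$ ranks its strategies by $\rho_k\log q_k+\log A_k$, or equivalently by $h_{\rho_k}(\ell_k/R_k)$, where
$$
h_\rho(t)=\rho\log(1+t)+\log(1-\rho t).
$$
In particular, a balanced player simply prefers smaller $|\ell_k|$.

The slope of $R_k$ in $q_j$ is $-W_{kj}$, where
$$
W_{kj}=\frac{\rho_k}{1+\rho_k}\frac{c_{j,k}}{c_{j,j}}\quad(j\neq k),\qquad W_{kk}=0 .
$$
We write $w_{ij}=\sqrt{W_{ij}W_{ji}}$, and $\operatorname{spr}(W)$ for the spectral radius. The weak-interference condition of [1] is
$$
\sum_{j\ne k}P_jc_{j,k}<\frac{\alpha}{\beta_k}P_kc_{k,k}\quad\text{for all }k. \tag{1}
$$

### B. Game-theoretic model

**Definition 1 (Ordinal potential).** A function $V$ on a set of profiles is an ordinal potential if, whenever one player $k$ moves within the set, the changes of $V$ and $u_k$ have the same sign.

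**Definition 2 (Improvement cycle).** An improvement path is a finite sequence of unilateral moves, each of which strictly raises the rate of the moving player. An improvement cycle is a nonempty improvement path that returns to its starting point.

An improvement cycle rules out every ordinal potential, and also every generalized ordinal potential in the sense of [2].

**Definition 3 (Regular COG).** A COG is regular if it has an NE in $(0,1)^K$ and all principal minors of $I+W$ are positive.

Condition (1) gives an interior NE and $\operatorname{spr}(W)<1$ [1, proof of Thm. 5]. Hence it implies regularity.

## III. Existence of Ordinal Potentials

We say that a COG has *type $0$* if all players are balanced and
$$
c_{i,j}c_{j,k}c_{k,i}=c_{j,i}c_{k,j}c_{i,k}\quad\text{for all }i,j,k. \tag{2}
$$
Now suppose that some player is unbalanced. For $\kappa\in\{1,\frac34,2\}$, put $\kappa_k=\kappa$ for unbalanced players and $\kappa_k=1$ for balanced players. The COG has *type $\kappa$* if there are $a_1,\dots,a_K>0$ such that:

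1. $c_{j,k}/c_{j,j}=\kappa_ka_j/a_k$ for all $j\ne k$;
2. $a_k[n_0\alpha+(1-\kappa)\bar q_k]$ is the same for all unbalanced $k$;
3. if $\kappa\ne1$, then $\beta_k=\alpha/2$ for all unbalanced $k$.

The potentials for types $0$ and $1$ adapt the familiar quadratic and logarithmic ones [2]–[4].

**Theorem 1 (Existence of ordinal potentials).** A COG of type $0$, $1$ or $\frac34$ has an ordinal potential on its whole strategy space. So does a COG of type $2$ without balanced players. Every COG of type $2$ has an ordinal potential near any interior NE.

*Proof.* Condition (2) gives $d_k>0$ with $d_kW_{kj}=d_jW_{jk}$. Hence there is a quadratic $Q$ with $\partial Q/\partial q_k=d_k\ell_k$ for all $k$. For type $0$, take $V=-Q$.

For the other types, put $\theta_k=\kappa_k\rho_k/(1+\rho_k)$ and $\mu_k=\theta_k/(1-\theta_k)$. Condition 1 alone gives
$$
\frac{a_k\ell_k}{\theta_k}=\frac{a_kq_k}{\mu_k}+\sum_ja_jq_j-\frac{a_km_k}{\kappa_k},\qquad
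\frac{a_km_k}{\kappa_k}=\frac{a_k[n_0\alpha+(1-\kappa_k)\bar q_k]}{\kappa_k}+\sum_ja_j\bar q_j. \tag{3}
$$
Thus condition 2 says that $a_km_k/\kappa$ has a common value $L$ for the unbalanced players. Let
$$
v_0=L-\sum_ja_jq_j,\qquad v_k=v_0+a_k\ell_k/\theta_k .
$$
By (3), $v_k$ depends only on $q_k$, and a move of player $k$ preserves $S=v_0+\mu_kv_k$. For unbalanced $k$,
$$
\mu_kv_k=a_kq_k,\qquad a_kA_k=\kappa v_0+(\kappa-1)a_kq_k .
$$
We take
$$
V=F(v_0)+\sum_k\mu_kF(v_k),\qquad F(v)=\log v,\ \ \sqrt v,\ \ -v^3\quad\text{for }\kappa=1,\ \tfrac34,\ 2 .
$$
For $\kappa\le1$, both $v_0$ and the unbalanced $v_k$ have a positive lower bound on the strategy space. We redefine $F$ below this bound so that it is strictly concave on $\mathbb R$.

Consider a move of an unbalanced player $k$.

- If $\kappa=1$, then $\mu_k=\rho_k$, and $V$ changes as $\rho_k\log q_k+\log A_k$ does.
- If $\kappa=\frac34$, then $\mu_k=\frac13$. Write $a_kq_k=S\sin^2\chi$ and $v_0=S\cos^2\chi$. Since $A_k>0$, we have $0<\chi<\pi/3$. Up to positive constant factors, $A_k\sqrt{q_k}$ equals $\cos3(\chi-\pi/6)$, and $\sqrt{v_0}+\frac13\sqrt{v_k}$ equals $\cos(\chi-\pi/6)$. Both decrease strictly in $|\chi-\pi/6|$.
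- If $\kappa=2$, then $\mu_k=2$ and $-v_0^3-2v_k^3=-S^3+\frac34a_k^3q_kA_k^2$.

For a balanced player, $\mu_k=1$. If $\kappa\le1$, strict concavity makes $F(v_0)+F(v_k)$ strictly decreasing in $|v_k-v_0|$, as required. If $\kappa=2$, this sum is $-\frac14S^3-\frac34S(v_k-v_0)^2$, so the same holds when $S>0$. At an interior NE all the $v_j$ are equal and positive, so $S>0$ nearby. ∎

## IV. Nonexistence of Ordinal Potentials

Throughout this section the COG is regular, with interior NE $q^*$. We first relate cycles to moves that leave a player indifferent. We then treat two players and $K\ge3$ players in turn.

### A. Improvement paths near the NE

The first obstruction is Ewerhart's. We include its short proof.

**Lemma 1 (Ewerhart [5]).** If (2) fails, every neighborhood of the NE contains an improvement cycle.

*Proof.* After relabeling, $W_{13}W_{21}W_{32}>W_{12}W_{23}W_{31}$. Choose $a,b,c>0$ with
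$$
W_{13}c>W_{12}b,\qquad W_{21}a>W_{23}c,\qquad W_{32}b>W_{31}a .
$$
Start at $q-q^*=\epsilon(a,-b,c,0,\dots,0)$, and let players $1,2,3,1,2,3$ reverse the signs of their coordinates. Each move reduces the mover's $\ell_k^2$ by a positive multiple of $\epsilon^2$. It is therefore an improvement for small $\epsilon$. ∎

From now on assume (2). We use coordinates $z_k=a_k(q_k-q_k^*)$, with scale factors $a_k>0$ to be chosen. We rescale $\ell_k$ and $R_k$ by $a_k$ as well, and put $\xi_k=a_kq_k^*$. There is a symmetric matrix $G$ with positive entries such that
$$
\ell_k=(Gz)_k/G_{kk},\qquad R_k=\xi_k+z_k-\ell_k,\qquad G_{ij}/\sqrt{G_{ii}G_{jj}}=w_{ij}\quad(i\ne j).
$$
By regularity, $G$ is positive definite. All lengths and angles refer to $\langle y,z\rangle=y^TGz$, and we put $Q(z)=|z|^2/2$.

Near $0$, the equation $h_\rho(t')=h_\rho(t)$ defines an analytic involution
$$
t'=\iota_\rho(t)=-t+\tfrac23(1-\rho)t^2+O(t^3). \tag{4}
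$$
Let $\sigma_k$ be the move of player $k$ that replaces $\ell_k$ by $R_k\iota_{\rho_k}(\ell_k/R_k)$. It preserves $u_k$, and its linear part is the orthogonal reflection $r_kz=z-2\ell_ke_k$.

A *word* $g$ is a composition of the $\sigma_k$, and $\bar g$ is its linear part. An *indifference chain* is a sequence of points obtained by applying the $\sigma_k$ one at a time. The group $\Gamma$ generated by the $r_k$ is irreducible, since no two $e_k$ are orthogonal.

A regular $C^1$ curve avoiding $0$ is *$\delta$-inward* if its velocity at every point $z$ makes an angle at most $\delta$ with $-z$.

**Lemma 2.** Suppose that a neighborhood $U$ of the NE contains no improvement cycle. There are $\delta>0$ and a ball $B$ about $0$ with the following property: if an indifference chain in $B$ leads from $z$ to $z'$, then no $\delta$-inward curve in $B$ leads from $z'$ to $z$. Moreover, for some $C$, every indifference chain starting at a sufficiently small $z$ stays within distance $C|z|$ of $0$.

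*Proof.* Put $\sigma_k^\lambda=(1-\lambda)\mathrm{id}+\lambda\sigma_k$. For $0<\lambda<1$, strict concavity shows that this move is an improvement whenever it changes the profile.

Let $\mathcal I$ be the interior of the set of pairs $(y,y')$ joined by a possibly empty improvement path in $U$. This relation is transitive. Letting $\lambda\to1$ shows that $(\sigma_ky,y')\in\mathcal I$ implies $(y,y')\in\mathcal I$. Also, $(z,z)\in\mathcal I$ would give a cycle through $z$ and a nearby point. For the first claim, it therefore suffices to show that the endpoints of a small inward curve are related by $\mathcal I$.

Call the vectors $\bar ge_k$ *roots*. We claim that each $z\ne0$ is interior to the convex cone generated by the vectors $\langle z,b\rangle b$, where $b$ runs over the roots.

Otherwise some $\eta\neq0$ has $\langle\eta,z\rangle\le0$ and $\langle\eta,b\rangle\langle z,b\rangle\ge0$ for all roots $b$. By irreducibility, the average of this product over the closure of $\Gamma$ is a positive multiple of $\langle\eta,z\rangle$. Hence all the products vanish. The span of the roots not orthogonal to $z$ is $\Gamma$-invariant, because each $r_k$ either fixes $z$ or has $e_k$ in this span. The span is thus $\mathbb R^K$, which forces $\eta=0$. This proves the claim.

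For $b=\bar ge_k$, the derivative of $g\sigma_k^\lambda g^{-1}(z)$ at $\lambda=0$ is
$$
Y(z)=-2\langle z,b\rangle b/|b|^2+O(|z|^2).
$$
By compactness of the sphere, there are $\delta>0$ and finitely many such fields $Y_1,\dots,Y_N$ with the following property. For small $z\ne0$ they span $\mathbb R^K$, and each direction $v$ within angle $\delta$ of $-z$ is a combination of them with strictly positive coefficients.

Compose the corresponding $N$ maps to obtain
$$
E(y,\lambda)=y+\sum_i\lambda_iY_i(y)+O(|\lambda|^2).
$$
Apply the implicit function theorem to $(E(y,d\lambda)-y)/d$ at $d=0$. For $y$ near $z$, $v'$ near $v$ and small $d>0$, we get $y+dv'=E(y,\lambda)$ with $\lambda\in(0,1)^N$ and $\partial_\lambda E$ surjective. This solution persists when the endpoints are perturbed and every full move $\sigma_k$ in the words is replaced by $\sigma_k^{1-\epsilon}$. Hence $(y,y+dv')\in\mathcal I$. Cutting an inward curve into short chords proves the first claim.

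If $|z'|\ge e^{\pi\cot\delta}|z|>0$, a logarithmic spiral is a $\delta$-inward curve from $z'$ to $z$. Apply this to the first point of a chain that exceeds this bound. The second claim follows. ∎

### B. Analysis for two-player COGs

For two players, (2) always holds. We obtain cycles by Poincaré's method of showing that resonant invariant curves break up. What must be checked for this game is that no resonant coefficient vanishes identically.

**Theorem 2 (Cycles in two-player COGs).** For Lebesgue-almost every regular two-player COG, every neighborhood of the NE contains an improvement cycle.

*Proof.* Choose $a_1=1$, and choose $a_2$ so that $G_{11}=G_{22}=1$. Write $w_{12}=\cos\varphi$ with $0<\varphi<\pi/2$. The map $F=\sigma_2\sigma_1$ depends analytically on $\varphi$ and on $\Pi=(\rho_1,\rho_2,\xi_1,\xi_2)\in(0,\infty)^4$. Its linear part is a rotation by $2\varphi$.

The map from network parameters to $(\varphi,\Pi)$ is a submersion where $\det(c_{j,k})\neq0$, because $q^*$ is then an invertible affine function of $(P_1,P_2)$. Also, strict cycles persist under perturbation, so the property in the theorem defines a Borel set. It suffices to prove it for almost every $\Pi$ and all but countably many $\varphi$.

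*Step 1: Resonant terms.* Let $\varphi_0=\pi l/n\in(0,\pi/2)$, with $l/n$ in lowest terms. For $\varphi$ near $\varphi_0$, we construct a polynomial $\Phi=Q+O(|z|^3)$ with $\Phi\circ\sigma_k-\Phi=O(|z|^n)$ for $k=1,2$.

Suppose the first remaining errors have degree $j<n$. The error for player $k$ is odd under $r_k$, since $\sigma_k^2=\mathrm{id}$. On each two-dimensional angular mode $0<m\le j$, the map
$$
D\mapsto(D\circ r_1-D,\ D\circ r_2-D)
$$
is a bijection onto the pairs of odd forms, because $\sin m\varphi\neq0$. So a unique correction without radial part removes both errors. It is analytic in the parameters.

Write $\Phi\circ F^n-\Phi=\Omega_{\varphi,\Pi}+O(|z|^{n+1})$, with $\Omega_{\varphi,\Pi}$ homogeneous of degree $n$. We show that $\Omega_{\varphi_0,\Pi}\ne0$ for almost every $\Pi$. By analyticity, one nonzero derivative suffices.

At $\rho_1=\rho_2=\xi_1=1$ and $\varphi=\varphi_0$, we have $\Phi=Q$ and $F^n=\mathrm{id}$. Differentiating $h_\rho(\iota_\rho(t))=h_\rho(t)$ in $\rho$ gives
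$$
\Theta:=\partial_{\rho_1}(Q\circ\sigma_1)=R_1\ell_1-\tfrac12(R_1^2-\ell_1^2)\log\frac{R_1+\ell_1}{R_1-\ell_1}.
$$
Thus $\partial_{\rho_1}\Omega$ is the degree-$n$ part of $\sum_{j=0}^{n-1}\Theta\circ(r_2r_1)^j$. This sum retains the angular modes $\pm n$. They are present if the degree-$n$ part of $\Theta$ is nonzero on the complex line $\ell_1=\mathrm iz_2\sin\varphi_0$, on which $Q=0$.

On this line $R_1\pm\ell_1=1-z_2e^{\mp \mathrm i\varphi_0}$, so
$$
\Theta=R_1\ell_1-\mathrm i\,(1-2z_2\cos\varphi_0+z_2^2)\sum_{j\ge1}\frac{\sin j\varphi_0}{j}z_2^j .
$$
The coefficient of $z_2^n$ has modulus $\sin(2\varphi_0)/((n-1)(n-2))$, which is nonzero.

*Step 2: Twist.* For $\varphi\notin\{\pi/4,\pi/3\}$, the cubic normal form [9] gives a complex coordinate $\zeta$, analytic in the parameters, in which
$$
F(\zeta)=e^{2\mathrm i\varphi}\zeta(1+\mathrm iT|\zeta|^2)+O(|\zeta|^4).
$$
The coefficient $T$ is real. Otherwise $0$ would attract under exactly one of $F$ and $F^{-1}$, whereas $\sigma_1$ conjugates these maps.

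Again differentiate in $\rho_1$ at $\rho_1=\rho_2=\xi_1=1$. Quadratic terms enter $T$ only through products, so they do not contribute. The cubic part of $\partial_{\rho_1}(r_1\sigma_1)$ is $\frac23\cos\varphi\,\ell_1^2z_2e_1$. Its angular component is a nonzero multiple of $\ell_1^2z_2^2/|z|^2$, which has nonzero mean. Hence $\partial_{\rho_1}T\ne0$.

Fix $\Pi$ outside a null set. Then every $\Omega_{\varphi_0,\Pi}$ is nonzero, and $T$ has only countably many zeros in $\varphi$.

*Step 3: Returning to a ray.* Let $J$ be a compact interval of angles on which $T$ is defined and nonzero. In polar coordinates $\zeta=re^{\mathrm i\vartheta}$, the map is
$$
r\mapsto r+O(r^4),\qquad \vartheta\mapsto\vartheta+2\varphi+Tr^2+O(r^3).
$$
The remainders extend holomorphically to small $|r|$ and $|\operatorname{Im}\vartheta|$, uniformly on $J$. Fix a large constant $L$. For real $\vartheta$, complex $|r|\le L/n$ and large $n$, induction gives $r_j=r(1+O(n^{-2}))$ and $\operatorname{Im}\vartheta_j=O(1/n)$ for the first $n$ iterates. Therefore
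$$
\vartheta_n=\vartheta+2n\varphi+nr^2(T+O(1/n)).
$$

Consider the angles $\varphi=\pi l/n-\operatorname{sgn}(T)d^2$ with $|d|<2/n$, assuming they all lie in $J$. The equation $\vartheta_n=\vartheta+2\pi l$ holds when
$$
r\sqrt{|T|+O(1/n)}=\sqrt2\,d .
$$
By Rouché's theorem, this has a unique simple root in $|r|<L/n$. The root is real, analytic in $(\vartheta,d)$, and comparable to $d$. Let $\Delta(\vartheta,d)=r_n-r$ at this root.

If $\Delta$ vanished identically, all these points would be fixed by $F^n$. Dividing $\Phi\circ F^n-\Phi=0$ by $r^n$ and letting $d\to0$ would give $\Omega_{\pi l/n,\Pi}=0$. So for some $\vartheta$, the analytic function $\Delta(\vartheta,\cdot)$ has only countably many zeros. Discard the corresponding angles for all $l/n$, and discard the rational multiples of $\pi$.

Let $\varphi$ be a remaining interior point of $J$. Continued-fraction convergents approach $\varphi/\pi$ from both sides with error below $n^{-2}$. Hence $\varphi$ has the above form, with $d>0$, for infinitely many $n$.

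Each such $n$ gives two distinct points on one ray that are joined, in either direction, by an indifference chain of size $O(1/n)$. For any $\delta>0$, the segment from the outer point to the inner point is $\delta$-inward once $n$ is large. Lemma 2 gives a cycle in every neighborhood of the NE. Countably many intervals $J$ complete the proof. ∎

### C. Analysis for $K$-player COGs

Call a pair of players *resonant* if
$$
W_{ij}W_{ji}\in\Big\{\frac14,\ \frac12,\ \frac{3-\sqrt5}8,\ \frac{3+\sqrt5}8\Big\}.
$$
Equivalently, the rotation $r_ir_j$ has order at most five. We work under either of the following assumptions:

- **(a)** $K\ge4$ and $\operatorname{spr}(W)<1$;
- **(b)** $K\ge3$ and at least two pairs are not resonant.

The argument has three stages. Absence of cycles gives a power series invariant under all indifference moves. Its terms of degrees three and four single out a weighted sum of powers. Higher degrees then force the exponent to be $0$ (the logarithm), $\frac12$ or $3$. Weighted power sums with vanishing normal derivatives on mirrors are familiar from deformed Calogero–Moser systems [8].

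We use two known facts. First, an infinite irreducible group generated by orthogonal reflections is dense in the orthogonal group [10]. Second, in a finite irreducible reflection group of rank at least three, a product of two reflections has order at most five. Order five occurs only in $H_3$ and $H_4$, whose invariants of degree below six are radial [11].

**Lemma 3.** Under (a) or (b), $\Gamma$ is dense in the orthogonal group. Moreover, for at least two players $i$, every quartic form invariant under all $r_k$ with $k\ne i$ is a combination of $Q^2$, $Qz_i^2$ and $z_i^4$.

*Proof.* For the second claim, it suffices that the group generated by the other players has only radial invariants of degree at most four on $\{z_i=0\}$.

Under (b), a nonresonant pair generates a dihedral group with only radial invariants below degree six. Any larger set of players containing that pair generates an infinite group, which is dense in the orthogonal group of its span. Choose two different players, one outside each nonresonant pair.

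Under (a), $W$ is similar to the symmetric matrix $(w_{ij})$. Every triple contains a pair with $w_{ij}<\frac12$, since otherwise $\operatorname{spr}(W)\ge1$. Hence every set of at least three players generates an infinite group, $H_3$ or $H_4$. This proves the second claim.

It remains to exclude $\Gamma=H_4$. There each $w_{ij}$ is $\cos\frac{2\pi}5$, $\frac12$ or $\cos\frac\pi5$. The normalized Gram matrix stays positive definite under $\sqrt5\mapsto-\sqrt5$, because the conjugate group is finite and irreducible. This rules out a triple with all three entries $\cos\frac{2\pi}5$. So at least two of the six pairs have $w_{ij}\ge\frac12$. The average row sum of $(w_{ij})$ is then at least $2\cos\frac{2\pi}5+\frac12>1$, contradicting (a). ∎

**Lemma 4.** Suppose that $\Gamma$ is dense and that some neighborhood of the NE has no improvement cycle. Then there is a formal power series $\Phi=Q+O(|z|^3)$ with $\Phi\circ\sigma_k=\Phi$ for all $k$.

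*Proof.* Suppose a polynomial $\Phi=Q+O(|z|^3)$ is invariant below degree $n\ge3$. Let $\Lambda(g)$ be the degree-$n$ part of $\Phi\circ g-\Phi$. Then
$$
\Lambda(gg')=\Lambda(g)\circ\bar g'+\Lambda(g'). \tag{5}
$$

Suppose that every unit vector $z$ has a word $g$ with $\Lambda(g)(z)>0$. By compactness, finitely many words suffice to achieve $\Phi(gz)\ge\Phi(z)+c|z|^n$ at every small $z$, for some $c>0$. Iterate from a small $z\neq0$. The points stay in a small ball by Lemma 2, and stay away from $0$ because $\Phi$ increases. Then $\Phi$ grows without bound, which is impossible.

So some unit vector $z_0$ has $\Lambda(g)(z_0)\le0$ for all $g$. Suppose that $\|\Lambda(g_j)\|\to\infty$, in the $L^2$ norm on the sphere. Pass to a subsequence along which $\Lambda(g_j)/\|\Lambda(g_j)\|\to v$ and $\bar g_j$ converges. By (5), $v(\bar g'z_0)\le0$ for every $g'$, so $v\le0$ by density. The same argument for $\Lambda(g_j^{-1})=-\Lambda(g_j)\circ\bar g_j^{-1}$ gives $v\ge0$. This contradicts $\|v\|=1$.

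The set of all $\Lambda(g)$ is therefore bounded. The isometries $D\mapsto D\circ\bar g+\Lambda(g)$ preserve it, so they fix the center $D$ of its smallest enclosing ball. Then $\Phi+D$ is invariant below degree $n+1$, and induction completes the proof. ∎

**Lemma 5.** Suppose that $K\ge3$, some player is unbalanced, and a series $\Phi$ as in Lemma 4 exists. Then the scale factors can be chosen so that $G_{ij}=1$ for all $i\neq j$. The numbers $\theta_k=1/G_{kk}$ differ from $1$, and $\mu_k=\theta_k/(1-\theta_k)$ equals $1$ for balanced players. There are constants $M\ne0$ and $p$ such that every unbalanced player satisfies
$$
\xi_k=M\mu_k,\qquad \rho_k-1=(1-p/2)(\mu_k-1). \tag{6}
$$

*Proof.* By (4), invariance under $\sigma_k$ implies that, on the mirror $\ell_k=0$,
$$
\partial_k\Phi=0,\qquad \partial_k^3\Phi=\frac{2(\rho_k-1)}{\xi_k+z_k}\,\partial_k^2\Phi . \tag{7}
$$
Restrict to three players, labeled $1,2,3$, and scale their coordinates so that their off-diagonal entries of $G$ equal $1$. The mirror of player $k$ is spanned by the vectors $e_i-\theta_ke_k$ with $i\ne k$. Write $d_{ij\cdots}$ for the partial derivatives of $\Phi$ at $0$.

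*Degree three.* The first identity in (7) gives
$$
d_{kij}-\theta_k(d_{kki}+d_{kkj})+\theta_k^2d_{kkk}=0\qquad(i,j\ne k,\text{ possibly equal}).
$$
For $(k,i,j)$ in cyclic order, it follows that
$$
d_{kii}+d_{kjj}=2d_{123},\qquad d_{kii}-d_{kjj}=2\theta_k(d_{kki}-d_{kkj}).
$$
Put $\gamma=d_{123}$, $d_{kii}=\gamma+\epsilon_k$ and $d_{kjj}=\gamma-\epsilon_k$. The second equation becomes $\epsilon_k/\theta_k+\epsilon_i+\epsilon_j=0$. Since $G$ is positive definite, all $\epsilon_k$ vanish. Thus every mixed third derivative equals $\gamma$, and (7) gives
$$
d_{kkk}=\gamma\,\frac{2\theta_k-1}{\theta_k^2}=\frac{2(\rho_k-1)}{\xi_k\theta_k}. \tag{8}
$$

We now compare different triples. In arbitrary fixed coordinates, a triple containing $i$ and $j$ has $\gamma^2=d_{iij}d_{ijj}/G_{ij}^3$. So $|\gamma|$ agrees on triples sharing a pair, and hence on all triples. It is nonzero by (8), because some player is unbalanced.

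The factor that normalizes $z_i$ in a triple is $|d_{iij}/(\gamma G_{ij})|$, for either other member $j$. It is therefore the same in every triple containing $i$. So one scaling gives $G_{ij}=1$ for all pairs, with one value of $\gamma$. By (8), player $k$ is balanced exactly when $\theta_k=\frac12$.

*Degree four.* Work again in one triple, and put $b_k=(1-\theta_k)/\theta_k$. On the mirror of player $k$,
$$
\partial_k^2\Phi=\theta_k^{-1}(1-\gamma b_kz_k)+O(|z|^2).
$$
The linear terms of the second identity in (7) show that $d_{kkki}$ has the same value $\tau_k$ for both $i\ne k$, and that
$$
d_{kkkk}-\tau_k/\theta_k=-d_{kkk}(\gamma b_k+1/\xi_k). \tag{9}
$$
For $\{i,j,k\}=\{1,2,3\}$, put $y_k=d_{kkij}$ and $\psi_k=3\theta_k^2\tau_k-\theta_k^3d_{kkkk}$. The cubic terms of the first identity in (7) give
$$
3\theta_kd_{kkii}=\tau_i+\psi_k,\qquad y_i=\theta_k(d_{kkii}+2y_k)-\psi_k .
$$
Hence $y_i=\tau_i/3+2(\theta_ky_k-\psi_k/3)$ for both $k\ne i$. So $\theta_ky_k-\psi_k/3$ has a common value $\eta$. Putting $\nu_k=\psi_k-6\eta\theta_k$, we obtain $\theta_k\tau_k=\nu_k+3\eta$. Therefore
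$$
3\theta_i\theta_kd_{kkii}=\nu_i+\theta_i\nu_k+3\eta+6\eta\theta_i\theta_k .
$$
Symmetry in $i$ and $k$ gives $\nu_i(1-\theta_k)=\nu_k(1-\theta_i)$. Positive definiteness gives $\theta_i\theta_k<1$, so not all $\theta_k$ equal $1$. Thus $\nu_k=-\gamma'(1-\theta_k)$ for some constant $\gamma'$.

The left side of (9) equals $(2\theta_k-1)\nu_k/\theta_k^3$. For an unbalanced player, (8) and (9) now give
$$
(\gamma'-\gamma^2)\,b_k\xi_k=\gamma\ne0 .
$$
Any two unbalanced players lie in a common triple, so $b_k\xi_k$ has a common nonzero value $M$. With $p=2-\gamma M$, equation (8) becomes the second identity in (6). ∎

Define $f$ near $1$ by $f(1)=f'(1)=0$ and $f''(v)=v^{p-2}$, and put
$$
H_\mu(t)=f(1-\mu t)+\mu f(1+t).
$$
The next lemma is the source of the two sporadic types.

**Lemma 6.** Let $\rho>0$, $\rho\ne1$, $\mu\notin\{0,-1\}$ and $\rho-1=(1-p/2)(\mu-1)$. If $H_\mu\circ\iota_\rho=H_\mu$, then either $p=0$ and $\mu=\rho$, or $\rho=\frac12$ and $(p,\mu)$ is $(\frac12,\frac13)$ or $(3,2)$.

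*Proof.* Put $\epsilon=1/(1+\mu)$ and $\eta=(1+\rho)\epsilon=1-p/2+p\epsilon$. The hypotheses give $p\ne2$ and $\epsilon\notin\{0,\frac12,1\}$. Substitute $1+t=1/(1+\epsilon s)$. Then
$$
h_\rho=\log(1+\eta s)-(1+\rho)\log(1+\epsilon s),
$$
$$
\frac{dh_\rho}{ds}=\frac{\eta(\epsilon-\eta)s}{(1+\epsilon s)(1+\eta s)},\qquad
\frac{dH_\mu}{ds}=\frac{\mu\epsilon f'(1+s)}{(1+\epsilon s)^{p+1}} .
$$
The function $\log|dH_\mu/dh_\rho|-h_\rho$ is invariant under the involution. Remove its constant term and divide by $1-p/2$. With $u=\log(1+s)$, the expansion of $\log(\sinh x/x)$ shows that the result is
$$
\Psi=\frac{\log(1+\epsilon s)}{\epsilon}-u-\frac p{12}u^2+\frac{p(p^2-2p+2)}{1440}u^4+O(s^6).
$$
Let $\Psi_j$ be its coefficient of $s^j$. An invariant series is a series in $h_\rho$, which is proportional to
$$
s^2-\tfrac23(\epsilon+\eta)s^3+\tfrac12(\epsilon^2+\epsilon\eta+\eta^2)s^4-\tfrac25(\epsilon+\eta)(\epsilon^2+\eta^2)s^5+\cdots.
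$$
Comparing the coefficients of $s^3$ and $s^5$ gives
$$
\Psi_3+\tfrac23(\epsilon+\eta)\Psi_2=0, \tag{10}
$$
$$
\Psi_5+\tfrac43(\epsilon+\eta)\Psi_4-\tfrac2{15}(\epsilon+\eta)(2\epsilon+\eta)(\epsilon+2\eta)\Psi_2=0. \tag{11}
$$

Here $\Psi_2=\frac{1-\epsilon}2-\frac p{12}$ and $\Psi_3=\frac{\epsilon^2-1}3+\frac p{12}$. The left side of (10) is therefore $p(2\epsilon-1)(5-p-6\epsilon)/36$.

If $p=0$, then $\mu=\rho$. Otherwise $\epsilon=(5-p)/6$ and $\eta=(6+2p-p^2)/6$, which give
$$
\Psi_2=\frac1{12},\qquad \Psi_4=\frac{455+51p-81p^2+8p^3}{4320},\qquad \Psi_5=\frac{-671-68p+168p^2-29p^3+p^4}{6480}.
$$
The left side of (11) then equals
$$
\frac{p\,(p-2)^2(p+1)(2p-1)(p-3)}{19440}.
$$
The root $p=-1$ gives the excluded value $\epsilon=1$. The remaining roots $p=\frac12$ and $p=3$ give the stated values. ∎

**Theorem 3 (Classification).** For a regular COG satisfying (a) or (b), the following are equivalent:

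1. some neighborhood of the NE contains no improvement cycle;
2. there is an ordinal potential on some neighborhood of the NE;
3. the COG has type $0$, $1$, $\frac34$ or $2$.

If $\operatorname{spr}(W)<1$, type $2$ does not occur, and these conditions are also equivalent to the existence of an ordinal potential on the whole strategy space.

*Proof.* Theorem 1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. For type $2$, $W$ is similar to a matrix whose off-diagonal entries are at least $\frac12$, so $\operatorname{spr}(W)\ge1$. It remains to prove $1\Rightarrow3$.

By Lemma 1, (2) holds. If all players are balanced, the type is $0$. Otherwise apply Lemmas 3–5, and define
$$
v_0=1-\frac1M\sum_jz_j,\qquad v_k=1+\frac{z_k}{M\mu_k},\qquad \Phi_p=M^2\Big[f(v_0)+\sum_k\mu_kf(v_k)\Big].
$$
Then $\Phi_p=Q+O(|z|^3)$. We show that $\Phi_p$ is invariant under every $\sigma_k$.

On a line parallel to $e_k$, let $\bar v$ be the common value of $v_0$ and $v_k$ at $\ell_k=0$. Along this line,
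$$
\Phi_p=\text{const}+M^2\bar v^{\,p}H_{\mu_k}(t),\qquad t=\ell_k/(M\mu_k\bar v).
$$
For a balanced player, $H_1$ is even and $\sigma_k=r_k$, so invariance holds.

For an unbalanced player, (6) gives $t=\ell_k/R_k$ and $H_{\mu_k}'''(0)=2(\rho_k-1)H_{\mu_k}''(0)$. Hence $H_{\mu_k}\circ\iota_{\rho_k}-H_{\mu_k}=O(t^4)$. This difference changes sign under the involution, so its leading order is odd.

Suppose that invariance fails. Then, for some odd $n\ge5$ and constants $\chi_k$ that are not all zero,
$$
\Phi_p\circ\sigma_k-\Phi_p=\chi_k\ell_k^n+O(|z|^{n+1})\quad\text{for all }k.
$$
Compare $\Phi_p$ with the invariant series $\Phi$. If their first difference has degree below $n$, it is $\Gamma$-invariant, and hence a multiple of a power of $Q$. We remove it by adding the same multiple of that power of $\Phi$ to $\Phi$. After finitely many steps, the degree-$n$ part $D$ of $\Phi_p-\Phi$ satisfies
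$$
D\circ r_k-D=\chi_k\ell_k^n\quad\text{for all }k. \tag{12}
$$
The Laplacian commutes with $r_k$ and maps $\ell_k^n$ to a positive multiple of $\ell_k^{n-2}$. So we may assume $n=5$.

Define $\omega_i$ by $\langle\omega_i,z\rangle=z_i$. By (12), $\partial_{\omega_i}D$ is invariant under $r_k$ for every $k\ne i$. For the two players $i,j$ supplied by Lemma 3, we can therefore write
$$
\partial_{\omega_i}D=B_iQ^2+C_iQz_i^2+E_iz_i^4,
$$
and likewise for $j$. Since $G=\operatorname{diag}(1/\mu_k)+\mathbf 1\mathbf 1^T$, the number
$$
\varkappa=\langle\omega_i,\omega_j\rangle=-\frac{\mu_i\mu_j}{1+\sum_k\mu_k}
$$
is nonzero. We compute
$$
\partial_{\omega_j}\partial_{\omega_i}D=2B_iQz_j+C_iz_jz_i^2+2\varkappa C_iQz_i+4\varkappa E_iz_i^3 .
$$
This must equal the same expression with $i$ and $j$ exchanged. As $K\ge3$, the functions $Q,z_i,z_j$ are algebraically independent. Comparing coefficients gives $C_i=C_j=E_i=0$, and then $B_i=0$. Thus $\partial_{\omega_i}D=0$.

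Now let $y$ be any vector with $\partial_yD=0$ and $\ell_k(y)\ne0$. Applying $\partial_y\partial_{r_ky}$ to (12) annihilates the left side, so $\chi_k=0$. Then $D$ is $r_k$-invariant, so $\partial_{r_ky}D=0$ and hence $\partial_{e_k}D=0$.

Use this observation first with $y=\omega_i$ and $k=i$. Then use it with $y=e_i$ and every $k$. All the $\chi_k$ vanish, a contradiction.

So $\Phi_p$ is invariant, and Lemma 6 applies to every unbalanced player with the same $p$. For these players, $\kappa_k:=\theta_k(1+\rho_k)/\rho_k$ equals $1$, $\frac34$ or $2$ according as $p=0$, $\frac12$ or $3$. For balanced players it equals $1$.

The normalization $G_{kj}=1$ says that $a_kW_{kj}/a_j=\theta_k$, which is condition 1 of Section III. Evaluating (3) at the NE and using $\xi_k/\mu_k=M$ gives condition 2. Lemma 6 gives condition 3. ∎

We comment on the weak-interference case. For $K\ge4$, condition (1) implies regularity and (a), so Theorem 3 needs no further assumption.

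For type $\frac34$, condition (1) requires each number $a_kP_kc_{k,k}$ to exceed $3/11$ of their sum. This is impossible for $K\ge4$. Hence **a COG with $K\ge4$ satisfying (1) is an ordinal potential game if and only if it has type $0$ or $1$.**

For identical players with a common cross gain, this means that $\beta_k=\alpha$ or that the cross gain equals the direct gain. All other such games have improvement cycles, although their channels are reciprocal and their interference may be arbitrarily weak.

## V. Numerical Results

We first give a cycle that can be checked by hand. Take the two-player setting of the simulations in [1]: $\alpha=0.5$, $\beta_k=0.25$, $P_k=1$ and $n_0=0.01$. Let the direct gains be $1$ and the cross gains be $1.5$, so that (1) holds. Against an opponent playing $y$, a player ranks its strategies $x$ by
$$
(x+0.0025)(2.505-x-1.5y)^2 .
$$

| Opponent's strategy | Move | Value before | Value after |
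|---|---|---|---|
| $0.6$ | $0.3\to0.8$ | $0.5152$ | $0.5200$ |
| $0.8$ | $0.6\to0.3$ | $0.2995$ | $0.3055$ |
| $0.3$ | $0.8\to0.6$ | $1.2640$ | $1.2755$ |

Thus
$$
(0.3,0.6)\to(0.8,0.6)\to(0.8,0.3)\to(0.6,0.3)\to(0.6,0.8)\to(0.3,0.8)\to(0.3,0.6)
$$
is an improvement cycle. Both best-response dynamics of [1] converge in this game from every initial profile.

Next take three identical players with $\alpha=0.4$, $\beta_k=0.2$, direct gains $1$ and cross gains $c\in(0,1)$. Again (1) holds. Assumption (b) holds except at $c=3\cos(2\pi/5)\approx0.927$. Among all other values, Theorem 3 shows that $c=3/4$ is the only one with an ordinal potential. Lowering the cross gain from $3/4$ to any smaller positive value creates improvement cycles.

## VI. Conclusion

We determined which capacity offload games with positive gains, at least four players and weak interference have an ordinal potential. All the others have improvement cycles arbitrarily close to an equilibrium that attracts best responses globally. For regular games with at least three players and two nonresonant pairs, the local classification has exactly four families, two of them sporadic.

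For regular two-player games we proved that cycles exist almost everywhere, but we did not identify the exceptional null set. That problem remains open, as do the resonant cases outside assumptions (a) and (b), and networks with zero cross gains.
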